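# When does regularized spectral learning eliminate noisy features?

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized spectral learning fits the weights of an exponential similarity by minimizing the gap of the target clustering minus a multiple of the squared eigengap. It has no sparsity penalty, yet it was reported to give noisy features weight zero. We ask when this happens for $n$ points and $p$ independent noise features with a bounded density on $[0,1]$. The answer is governed by the diagonal of the similarity matrix.

Fix the informative weights, and suppose that the clusters and leading eigenvectors are delocalized and the regularization parameter is not too large. If the criterion is sufficiently negative and the random walk stays in place with probability at least a large multiple of $\sqrt{\log p/n}$, then with high probability zero is the unique global minimizer over all noise weights. If all transition probabilities are below a small multiple of $\sqrt{\log p/n}$, the instance is nondegenerate and $p$ is large, then the minimizing noise weights are bounded away from zero. For a unit diagonal, the transition occurs at degrees of order $\sqrt{n/\log p}$. For a zero diagonal, any differentiable scale-invariant criterion with nonzero gradient keeps some noise, except with probability exponentially small in $p$.

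## 1 Introduction

Spectral clustering needs a similarity matrix, and one way to obtain it is to learn a weight for each feature from a data set with known clusters. [Bach and Jordan, 2003] do this with an $\ell_1$ penalty on the weights. [Meilă et al., 2005] use no such penalty. They minimize the gap between the normalized cut and its spectral lower bound, and they reward a large eigengap because it makes the clustering stable. On bull's-eye data with up to 16 noisy dimensions, every noisy dimension received weight 0. Their stability theorem says nothing about individual features. We ask whether the criterion itself removes noise, and what makes it do so.

The closest theory is that of *self-penalization* [Jordan et al., 2021]. For kernel ridge regression and a metric learning objective, the population derivative in the weight of an independent noise feature is strictly positive on a suitable region. Gradient methods therefore reach exactly sparse points. [Ruan et al., 2021] give finite-sample guarantees for stationary points of a penalized kernel objective when $n\gg\log p$.

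That argument is not available here. We will see that the mean derivative of the spectral criterion in a noise weight comes entirely from the self-similarities $S_{ii}$, and disappears as the degrees grow. The diagonal is often set to zero [Ng et al., 2002], and with high-dimensional noise there are good reasons to do so [El Karoui and Wu, 2016]. For learning, it decides the outcome.

We prove that a large enough diagonal eliminates the noise *globally*, over the whole unbounded set of noise weights and for $p$ up to exponentially large (Theorem 1). For regular instances the required size is optimal up to a constant, and below it the noise weights are of constant order (Theorem 2 and Corollary 3). Removing the diagonal or the regularizer destroys the effect (Theorem 4). Sections 2 and 3 set up the problem, Section 4 states the results with their precise assumptions, and Section 5 gives an example. The proofs follow the discussion.

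## 2 Spectral clustering: notation and background

A similarity $S$ is a symmetric nonnegative $n\times n$ matrix with positive degrees $D_i=\sum_jS_{ij}$. The random walk $P=D^{-1}S$ has eigenvalues $1=\lambda_1\ge\dots\ge\lambda_n$, and we put $\mu_k=1-\lambda_k\in[0,2]$. Define
$$\mathcal E_S(f)=\tfrac12\sum_{i,j}S_{ij}(f_i-f_j)^2,\qquad \mathcal V_S(f)=\tfrac12\sum_{i,j}S_{ij}(f_i^2+f_j^2),\qquad R_S=\mathcal E_S/\mathcal V_S .$$
The $\mu_k$ are the min-max values of $R_S$.

Fix a target clustering $C_1,\dots,C_K$, with $2\le K\le n-2$. Its multiway normalized cut, its gap and the eigengap are
$$\mathrm{MNCut}=\sum_{k=1}^K R_S(1_{C_k}),\qquad \mathrm{gap}=\mathrm{MNCut}-\sum_{k=1}^K\mu_k\ge0,\qquad \Delta=\mu_{K+1}-\mu_K .$$
The criterion of [Meilă et al., 2005] is
$$J(S)=\mathrm{gap}-\alpha\Delta^2,\qquad \alpha\ge0 .$$
We write $\circ$ for the entrywise product, $e^H$ for the entrywise exponential, and $\langle A,H\rangle=\sum_{i,j}A_{ij}H_{ij}$.

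## 3 The learning problem with noisy features

Let $B$ be the similarity given by the informative features, for instance $B_{ij}=\exp(-\beta^Tx_{ij})$. We make no distributional assumption on $B$. Each point $i$ also has noise features $Z_{i1},\dots,Z_{ip}$. All the $Z_{il}$ are i.i.d., with a density on $[0,1]$ bounded by $L$. With $\xi^l_{ij}=|Z_{il}-Z_{jl}|$ and weights $\eta\in[0,\infty)^p$, the full similarity is
$$S(\eta)=B\circ N(\eta),\qquad N_{ij}(\eta)=\exp\Big(-\sum_l\eta_l\xi^l_{ij}\Big).$$
Write $\bar\xi=E\xi^l_{ij}$ and $\bar N=EN_{ij}(\eta)$ for $i\ne j$. Note that $N_{ii}=1$.

From now on, spectral quantities without an argument refer to $B$, and $f_1,f_2,\dots$ are its eigenvectors. Constants $c,C>0$ may depend on the noise distribution.

**Holding probabilities.** Let $h_-$ and $h_+$ be the smallest and largest values of $P_{ii}=B_{ii}/D_i$.

**Effective sample size.** Let $\mathcal T$ consist of the span of $f_1,\dots,f_{K+1}$ together with the indicators $1_{C_k}$. Let $n_*$ be the largest number such that, for all $f\in\mathcal T$ and all $i$,
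$$\tfrac12\sum_jB_{ij}(f_i-f_j)^2\le\frac{\mathcal E_B(f)}{n_*},\qquad \tfrac12\sum_jB_{ij}(f_i^2+f_j^2)\le\frac{\mathcal V_B(f)}{n_*}.$$
Thus $n_*\le n$, and $n_*$ is of order $n$ when no point carries much more than its share of either form.

**The gradient.** For $f\neq 0$ put
$$A^f_{ij}=\frac{B_{ij}\,[(f_i-f_j)^2-R_B(f)(f_i^2+f_j^2)]}{2\mathcal V_B(f)} .$$
The entries of $A^f$ sum to zero. For every positive symmetric $N$,
$$R_{B\circ N}(f)-R_B(f)=\langle A^f,N\rangle\,\frac{\mathcal V_B(f)}{\mathcal V_{B\circ N}(f)} .\tag{1}$$
If $\mu_1<\dots<\mu_{K+2}$, the derivative of $J(B\circ e^{tH})$ at $t=0$ is $\langle A,H\rangle$, where
$$A=\sum_{k=1}^KA^{1_{C_k}}-\sum_{k=2}^KA^{f_k}-2\alpha\Delta\,(A^{f_{K+1}}-A^{f_K}).\tag{2}$$
Since the entries of $A$ sum to zero, at $\eta=0$ we have
$$\frac{\partial J}{\partial\eta_l}=\bar\xi\operatorname{tr}A-\sum_{i\ne j}A_{ij}(\xi^l_{ij}-\bar\xi).\tag{3}$$
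The last sum has mean zero. If all holding probabilities equal $h$, then $\operatorname{tr}A^f=-hR_B(f)$, so
$$\operatorname{tr}A=h\,(2\alpha\Delta^2-\mathrm{gap}).\tag{4}$$

On average, noise shrinks every similarity except the diagonal ones. This makes the walk lazier and the eigengap smaller, and the regularizer objects. The resulting drift, of order $h$, competes with the largest of $p$ sampling fluctuations.

## 4 When the noise is eliminated

### 4.1 Above the threshold

The first theorem needs no separation of the eigenvalues and no smoothness of $J$.

**Theorem 1.** There is a constant $C_0$, depending only on $L$, with the following property. For $\delta\in(0,1)$ put
$$\varepsilon=C_0\sqrt{\frac{K+\log(p/\delta)}{n_*}} .$$
Assume that $2\alpha\mu_{K+1}\le1$, that $h_->2\varepsilon$, and that
$$-J(B)>\frac{h_+-h_-+4\varepsilon}{h_--2\varepsilon}\,\mathrm{MNCut}.\tag{5}$$
Then, with probability at least $1-\delta$,
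$$J(S(\eta))>J(B)\qquad\text{for every }\eta\in[0,\infty)^p\setminus\{0\}.$$

When the holding probability is a constant $h$ and $J(B)<0$, condition (5) only requires $h$ to be a large enough multiple of $\varepsilon$. The assumption on $\alpha$ always holds for $\alpha\le1/4$.

### 4.2 Below the threshold

Call $B$ **$M$-regular** if

- (R1) $n_*\ge n/M$;
- (R2) $\mu_{k+1}-\mu_k\ge1/M$ for $1\le k\le K+1$;
- (R3) the vector $a$ of row sums of $A$ satisfies $\|a\|_2\ge1/(M\sqrt n)$.

Condition (R3) says that the criterion responds, to first order, to reweighting the data points. Under (R1), $n^{-1/2}$ is the natural size of $\|a\|_2$.

**Theorem 2.** There are $c,t\in(0,1)$ and $p_0$, depending only on $K$, $M$ and the noise distribution, with the following property. Let $B$ be $M$-regular, with $2\alpha\mu_{K+1}\le1$. Assume that $p_0\le p\le e^n$ and
$$\max_{i,j}P_{ij}\le c\sqrt{\log p/n}.$$
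Then, with probability at least $1-2/p$,
$$\min_{1\le l\le p}J(S(te_l))<\min_{\|\eta\|_1\le c}J(S(\eta)),$$
where $e_l$ is the $l$-th coordinate vector. In particular, every minimizer has $\|\eta\|_1>c$.

The constant $c$ does not shrink with $n$, so the learned noise weights do not even tend to zero. For similarities with unit diagonal, the two theorems match.

**Corollary 3.** Let $B$ be $M$-regular, with unit diagonal, entries at most 1, and degrees in $[m,\varrho m]$. Assume that $2\alpha\mu_{K+1}\le1$ and
$$-J(B)\ge(\varrho-1)\,\mathrm{MNCut}+1/M.$$
There are $c,C,p_0$, depending only on $K,M,\varrho$ and the noise distribution, such that for $p_0\le p\le e^n$, with probability at least $1-2/p$:

1. if $m\le c\sqrt{n/\log p}$, then $\eta=0$ is the unique minimizer of $J(S(\eta))$;
2. if $m\ge C\sqrt{n/\log p}$, then every minimizer has $\|\eta\|_1>c$.

*Proof.* We have $h_-\ge1/(\varrho m)$, $h_+\le\max P_{ij}\le1/m$ and $\mathrm{MNCut}\le K$. Take $\delta=1/p$. As $\varepsilon m\to0$, the fraction in (5) is at most $\varrho-1+o(1)$, so Theorem 1 gives the first statement. Theorem 2 gives the second. ∎

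### 4.3 Without the diagonal or the regularizer

The next result holds at every sample size and for general criteria. Say that a criterion $F$ has *dimension $d$ at $B$* if the one-sided derivative $F'(B;H)$ of $F(B\circ e^{tH})$ at $t=0$ exists for all symmetric $H$ and depends only on $\langle A^1,H\rangle,\dots,\langle A^d,H\rangle$. Here the $A^r$ are symmetric, vanish wherever $B$ does, and have entries summing to zero.

A differentiable criterion that is invariant under rescaling $S$ has dimension 1. The criterion $J$ has dimension at most $1+\nu^2$ at every $B$, where $\nu$ counts the eigenvalues $\mu_k\le\mu_{K+1}$. Indeed, the one-sided derivatives of a multiple eigenvalue $\mu$ are the eigenvalues of the form $\mathcal E_{B\circ H}-\mu\mathcal V_{B\circ H}$ on its eigenspace, relative to $\mathcal V_B$ [Kato, 1976].

**Theorem 4.** There are $c,C$, depending only on the noise distribution, such that the following hold.

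1. Let $B$ have zero diagonal, let $F$ have dimension $d$ at $B$, and suppose $F'(B;H)<0$ for some $H$. Then $\eta=0$ is a local minimizer of $F(S(\eta))$ with probability at most $e^{Cd-cp}$.
2. Let $F$ be scale-invariant and differentiable at $B$, with $F'(B;H)=\langle A,H\rangle$ and $\operatorname{tr}A<0$. Then $\eta=0$ is a local minimizer with probability at most $e^{-cp}$.

By (4), the second part covers the unregularized criterion ($\alpha=0$) whenever the gap is positive, the holding probability is constant and positive, and $\mu_1<\dots<\mu_{K+2}$.

### 4.4 Learning the informative weights as well

Now let $B=B(\beta)$ depend smoothly on weights $\beta$, and minimize over $(\beta,\eta)$.

Let $\beta^*$ minimize $J(B(\beta))$, and suppose that $B(\beta^*)$ satisfies Theorem 2 or 4. Then, outside the exceptional event of that theorem, some $(\beta^*,\eta)$ beats every $(\beta,0)$. So no joint minimizer is free of noise.

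In the other direction, let $\beta$ range over a finite set $\Theta$ whose members satisfy Theorem 1 with $\delta/|\Theta|$ in place of $\delta$. With probability at least $1-\delta$, every joint minimizer then has $\eta=0$.

For continuous $\beta$ we obtain a local statement. Let $\beta^*$ be a local minimizer of $J(B(\beta))$ that satisfies Theorem 1 and has $\mu_1<\dots<\mu_{K+2}$. With probability at least $1-\delta$, inequality (11) below makes every $\partial J/\partial\eta_l$ positive at $(\beta^*,0)$. Hence $(\beta^*,0)$ is a joint local minimizer.

## 5 An example

Take the $n=6\cdot2^d$ points $(k,y,u)\in\{1,2\}\times\{1,2,3\}\times\{0,1\}^d$, clustered by $k$. Let $\alpha=1$ and $s\in[1/5,1]$, and use the similarity
$$B=99^{-|k-k'|}\;4^{-|y-y'|}\;s^{\|u-u'\|_1}.$$
The walk is a tensor product of three walks, with spectra $\{1,49/50\}$, $\{1,5/7,10/21\}$ and the powers of $(1-s)/(1+s)\le2/3$. For all $s$ and $d$,
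$$(\lambda_2,\lambda_3,\lambda_4)=(49/50,\;5/7,\;7/10),\qquad \mathrm{gap}=0,\qquad \mathrm{MNCut}=1/50,\qquad J<-0.07 .$$
The degrees are of order $(1+s)^d$, with $\varrho=8/7$. All functions in $\mathcal T$ depend only on $(k,y)$, so $n_*\ge n/6$.

It remains to check (R3). The gap is at its minimum, so its gradient vanishes and $A=-2\Delta(A^{f_3}-A^{f_2})$. For an eigenvector $f$ with eigenvalue $\lambda$, direct expansion gives
$$\sum_jA^f_{ij}=\frac{\lambda D_i\,(Pf^2-f^2)_i}{2\mathcal V_B(f)}.$$
Here $f_2^2$ is constant and $f_3^2=(y-2)^2$ is not. Thus $a$ is $2^{-d}$ times a fixed nonzero function of $(k,y)$, and Corollary 3 applies with constants independent of $s$ and $d$.

Take $p=n$ and let $d\to\infty$. With probability tending to one, **all noise weights are zero if $s<\sqrt2-1$, and their sum is bounded away from zero if $s>\sqrt2-1$.** The gap, the eigengap and the three leading eigenvectors are the same on both sides of this transition.

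## 6 Discussion and conclusions

The eigengap was introduced into spectral learning to obtain stable clusterings. Together with the diagonal, it also acts as a sparsity penalty whose strength is the holding probability. For the instances of Corollary 3, this penalty succeeds when its strength is above the order $\sqrt{\log p/n}$ familiar from the lasso, and fails below it. Adding data at a fixed bandwidth can therefore destroy feature selection: the holding probability falls like $1/n$, while the threshold falls like $1/\sqrt n$. Theorem 1 allows any diagonal, which suggests treating the self-similarity as a tuning parameter.

We have located the threshold only up to constants, and Theorem 2 needs separated eigenvalues. We have not proved global elimination jointly over a continuum of informative weights. Nor do we claim to explain the particular runs of [Meilă et al., 2005]. They came from local search, and the test-set values in their Table 1 have $\mathrm{gap}>\alpha\Delta^2$, which is outside the range of Theorem 1.

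## Proofs

The main tool is a deviation bound that is uniform over all $\eta$ and proportional to $1-\bar N$. We write the Laplace kernel as a mixture of indicators, in the spirit of random binning [Rahimi and Recht, 2007], and use the PAC-Bayesian change of measure [Catoni, 2007].

We also use the inequality of [Finner, 1992]. Let $Y_1,\dots,Y_n$ be independent, let $\phi_e\ge0$ depend only on $(Y_i)_{i\in e}$, and let $w_e\ge0$ satisfy $\sum_{e\ni i}w_e\le1$ for all $i$. Then $E\prod_e\phi_e^{w_e}\le\prod_e(E\phi_e)^{w_e}$.

**Lemma 5.** Let $\omega$ be symmetric and nonnegative, with total sum at most 1 and row sums at most $1/n_0$. Let $x\ge1$ and $u_0=\sqrt{(x+\log p)/n_0}$. With probability at least $1-4e^{-x}$, for all $\eta\ge0$,
$$\Big|\sum_{i\ne j}\omega_{ij}(N_{ij}-\bar N)\Big|\le Cu_0(1-\bar N),$$
where $C$ depends only on $L$.

*Proof.* Let $\eta\ne0$, $\kappa=1-e^{-\|\eta\|_1}$ and $\Lambda=\sum_l\log(1+\eta_l)$. We first show that
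$$\kappa\le4L(1-\bar N),\qquad \Lambda\le4L\log(1/\bar N).\tag{6}$$
Since $\Pr(\xi^l_{ij}\le y)\le2Ly$, the variable $\xi^l_{ij}$ stochastically dominates a uniform variable on $[0,1/(2L)]$. Hence $\bar\xi\ge1/(4L)$. Using $(1-e^{-y})/y\le1/(1+y/2)$, we also get
$$Ee^{-t\xi^l_{ij}}\le\big(1+t/(4L)\big)^{-1}\le(1+t)^{-1/(4L)},$$
which gives the second bound in (6). By concavity, $1-N_{ij}\ge\kappa\sum_l\eta_l\xi^l_{ij}/\|\eta\|_1$. Taking expectations gives the first.

As $0\le1-N_{ij}\le\kappa$, the bound (6) settles the case $u_0>1/2$. Assume now that $u_0\le1/2$.

*Boxes.* A box is a set $T\subseteq\{1,\dots,p\}$ together with thresholds $\tau\in(0,1]^T$. For each box put
$$I_{ij}=1\{\xi^l_{ij}<\tau_l\text{ for all }l\in T\},\qquad q=EI_{12},\qquad X=\sum_{i\ne j}\omega_{ij}(I_{ij}-q).$$
Draw independent exponential variables $\tau_l$ with rates $\eta_l$, and let $T=\{l:\tau_l\le1\}$. Averaging over this random box turns $I_{ij}$ into $N_{ij}$ and $q$ into $\bar N$. The event $T\ne\emptyset$ has probability $\kappa$, and on its complement $X=0$ and $q=1$. Let $\pi$ be the law of the box conditioned on $T\ne\emptyset$. Then
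$$\sum_{i\ne j}\omega_{ij}(N_{ij}-\bar N)=\kappa E_\pi X,\qquad E_\pi q\le\bar N.\tag{7}$$

*Exponential moments.* Fix a box and let $|u|\le1$. Then $Ee^{u(I_{ij}-q)}\le e^{u^2q}$. Finner's inequality, with weight $n_0\omega_{ij}$ on the pair $\{i,j\}$, gives
$$E\exp\big(\tfrac{n_0}2(uX-u^2q)\big)\le1.$$
Let $\pi_0$ be the law on boxes with density $(1+1/p)^{-p}p^{-|T|}$ with respect to Lebesgue measure on each $(0,1]^T$. Put $u_r=2^ru_0$. By Markov's inequality, with probability at least $1-4e^{-x}$,
$$E_{\pi_0}\exp\big(\tfrac{n_0}2(\pm u_rX-u_r^2q)\big)\le e^{x+r}$$
for both signs and all integers $r\ge0$ with $u_r\le1$. This event does not depend on $\eta$. On it, the inequality $E_\pi G\le\mathrm{KL}(\pi\|\pi_0)+\log E_{\pi_0}e^G$ yields
$$|E_\pi X|\le u_r\bar N+\frac{2(\mathrm{KL}(\pi\|\pi_0)+x+r)}{n_0u_r}.\tag{8}$$

*Relative entropy.* Since $\kappa\ge\eta_l/(1+\eta_l)$ for every $l$, the density of $\pi$ is at most $\kappa^{-1}\prod_{l\in T}\eta_l\le e^\Lambda$. Put $s=\sum_l(1-e^{-\eta_l})$. Then $s\le\Lambda$ and $\kappa\ge1-e^{-s}\ge s/(1+s)$, so $E_\pi|T|=s/\kappa\le1+\Lambda$. Therefore
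$$\mathrm{KL}(\pi\|\pi_0)\le(1+\Lambda)(1+\log p).$$

*Conclusion.* If $\bar N\ge u_0^2$, choose $r$ with $4^{-r-1}<\bar N\le4^{-r}$. Then $u_r\le1$, and $\Lambda\le C(r+1)$ by (6). So (8) is at most $C(r+1)2^{-r}u_0\le Cu_0$. Now apply (7) and (6).

If $\bar N<u_0^2$, scale $\eta$ down to $\eta'$ with $\bar N(\eta')=u_0^2$. By the previous case,
$$0\le\sum_{i\ne j}\omega_{ij}N_{ij}(\eta)\le\sum_{i\ne j}\omega_{ij}N_{ij}(\eta')\le Cu_0 .$$
Since $\bar N\le u_0$ and $1-\bar N\ge3/4$, the claim follows. ∎

**Lemma 6.** Let $\varepsilon$ be as in Theorem 1, with $C_0$ large enough. Put $y=(1-\bar N)/\bar N$ and
$$\rho_+=\frac{1+y\varepsilon}{1+y(h_--\varepsilon)},\qquad \rho_-=\frac{1-y\varepsilon}{1+y(h_++\varepsilon)}.$$
With probability at least $1-\delta$, for all $\eta$ such that $1+y(h_--\varepsilon)>0$, the similarity $S=S(\eta)$ satisfies
$$\mu_k(S)\le\rho_+\mu_k(B)\quad(k\le K+1),\qquad \mathrm{MNCut}(S)\ge\rho_-\mathrm{MNCut}(B).\tag{9}$$

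*Proof.* We claim that, for all $\eta$ and all $f\in\mathcal T$,
$$\begin{aligned}|\mathcal E_S(f)-\bar N\mathcal E_B(f)|&\le\varepsilon(1-\bar N)\mathcal E_B(f),\\ \Big|\mathcal V_S(f)-\bar N\mathcal V_B(f)-(1-\bar N)\sum_iB_{ii}f_i^2\Big|&\le\varepsilon(1-\bar N)\mathcal V_B(f).\end{aligned}\tag{10}$$
For a fixed $f$, these follow from Lemma 5 with $n_0=n_*$ and $\omega_{ij}$ proportional to $B_{ij}(f_i-f_j)^2$ or $B_{ij}(f_i^2+f_j^2)$.

Apply this to the $K$ indicators, and to $1/4$-nets of the unit spheres of $\mathcal E_B$ and $\mathcal V_B$ in the span of $f_1,\dots,f_{K+1}$. For $\mathcal E_B$ we work modulo its kernel, on which $\mathcal E_S$ also vanishes. Each net has at most $9^{K+1}$ elements. The maximum absolute value of a quadratic form on the sphere is at most twice its maximum on the net. A union bound with $x=C(K+\log(1/\delta))$ proves (10).

Since $\sum_iB_{ii}f_i^2/\mathcal V_B(f)\in[h_-,h_+]$, we obtain $\rho_-R_B(f)\le R_S(f)\le\rho_+R_B(f)$ on $\mathcal T$. The lower bound is trivial if $\rho_-<0$. The min-max principle now gives (9). ∎

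### Proof of Theorem 1

Write $J=\mathrm{MNCut}-\psi(\mu_1,\dots,\mu_{K+1})$, where
$$\psi(x)=x_1+\dots+x_K+\alpha\,(x_{K+1}-x_K)_+^2 .$$
On the cube $[0,1/(2\alpha)]^{K+1}$, the function $\psi$ is nondecreasing in *every* coordinate, including $x_K$. This is why upper bounds on the eigenvalues are enough.

Work on the event of Lemma 6 and let $\eta\ne0$, so that $y>0$. Then
$$1-\rho_+=\frac{y(h_--2\varepsilon)}{1+y(h_--\varepsilon)}>0,\qquad 1-\rho_-=\frac{y(h_++2\varepsilon)}{1+y(h_++\varepsilon)}\le\Gamma\,(1-\rho_+),$$
where $\Gamma=(h_++2\varepsilon)/(h_--2\varepsilon)$. By (9), monotonicity and $0<\rho_+<1$,
$$\psi(\mu(S))\le\psi(\rho_+\mu(B))\le\rho_+\psi(\mu(B)).$$
Consequently
$$\begin{aligned}J(S)-J(B)&\ge(1-\rho_+)\psi(\mu(B))-(1-\rho_-)\mathrm{MNCut}(B)\\&\ge(1-\rho_+)\big[-J(B)-(\Gamma-1)\mathrm{MNCut}(B)\big].\end{aligned}\tag{11}$$
The bracket is positive by (5). ∎

### Proof of Theorem 2

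In this proof, constants may also depend on $K$ and $M$, but not on the small parameters $t,c_1$ chosen below. Put $P_*=\max P_{ij}$, so that $h_+\le P_*$.

Let $g(z)=E|z-Z|-\bar\xi$ and $\sigma^2=Eg(Z)^2$. We have $|g|\le1$ and $Eg(Z)=0$. The function $g$ is convex, with derivative $2\Pr(Z\le z)-1$. Each of its level sets therefore has probability zero, so $\sigma>0$.

Let $\mathcal F$ consist of the $2K$ functions $1_{C_1},\dots,1_{C_K},f_2,\dots,f_{K+1}$. By (2), $A$ is a combination of the $A^f$, $f\in\mathcal F$, with coefficients of absolute value at most 1. For each such $f$,
$$\sum_j|A^f_{ij}|\le4M/n,\qquad \sum_i|A^f_{ii}|\le2P_* .\tag{12}$$

*Step 1: tilting one feature.* Consider a single noise feature $Z_1,\dots,Z_n$ with weight $t\le\min(\sigma^2,1/(8M))$, and let $S$ be the resulting similarity. Write $N_{ij}=1-t\zeta(Z_i,Z_j)$, where
$$\zeta(z,z')=\frac{1-e^{-t|z-z'|}}t\in[0,1],\qquad \big|\zeta(z,z')-|z-z'|\big|\le t/2 .$$
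Let $\vartheta=c_1\sqrt{\log p/n}$ with $c_1\le1/2$, and let $s_i=\vartheta a_i/\|a\|_\infty$. Under a new law $Q$, let the $Z_i$ be independent, with density $1+s_ig$ relative to the original law. Then
$$E\big(dQ/d\Pr\big)^2=\prod_i(1+s_i^2\sigma^2)\le p^{1/4}.\tag{13}$$

For $i\ne j$,
$$E_Q\zeta_{ij}=E\zeta_{12}+(s_i+s_j)\gamma+O(\vartheta^2),\qquad \gamma=E[\zeta(Z_1,Z_2)g(Z_1)]\ge\sigma^2/2 .$$
By (R3) and (12), $\sum_is_ia_i=\vartheta\|a\|_2^2/\|a\|_\infty\ge\vartheta/(8KM^3)$. Also, the off-diagonal entries of $A^f$ sum to $-\operatorname{tr}A^f=O(P_*)$. Hence, for a constant $c_2>0$,
$$E_Q\langle A,\zeta\rangle\ge c_2\vartheta-C(P_*+\vartheta^2),\qquad |E_Q\langle A^f,\zeta\rangle|\le C(\vartheta+P_*).$$
By (12), changing one $Z_i$ changes $\langle A^f,\zeta\rangle$ by $O(1/n)$. Its variance is therefore $O(1/n)$ by the Efron–Stein inequality. With $Q$-probability at least $3/4$, for all $f\in\mathcal F$,
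$$\langle A,\zeta\rangle\ge c_2\vartheta-C(P_*+\vartheta^2+n^{-1/2}),\qquad |\langle A^f,\zeta\rangle|\le C(\vartheta+P_*+n^{-1/2}).\tag{14}$$

*Step 2: the eigenvalues follow the Rayleigh quotients.* Fix $2\le k\le K+1$ and put $f=f_k$. Let $v_{ij}=f(j)-\lambda_kf(i)$. Then
$$\sum_jP_{ij}v_{ij}=0,\qquad \sum_{i,j}B_{ij}v_{ij}^2=(1-\lambda_k^2)\mathcal V_B(f).$$
Let $w_i$ be the value at $z=Z_i$ of $E\zeta(z,Z)$, with the expectation under the original law. The residual $r=(P(S)-\lambda_k)f$ satisfies
$$r_i=-t\,\frac{D_i(B)}{D_i(S)}\sum_jP_{ij}(\zeta_{ij}-w_i)v_{ij}.$$
Under $Q$ and given $Z_i$, the variables $\zeta_{ij}-w_i$, $j\ne i$, are independent and bounded by 1, with means at most $\vartheta$ in absolute value. Separating the variance, the mean and the term $j=i$ gives
$$E_Qr_i^2\le Ct^2(P_*+\vartheta^2)\sum_jP_{ij}v_{ij}^2 .$$
By Markov's inequality, with $Q$-probability at least $3/4$ and for all these $k$,
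$$\mathcal V_S(r)\le Ct^2(P_*+\vartheta^2)\,\mathcal V_S(f).$$

Since $e^{-t}\le N_{ij}\le1$, every eigenvalue moves by at most $2(e^t-1)\le1/(2M)$. By (R2), each $\mu_j(S)$ with $j\ne k$ is then at distance at least $1/(2M)$ from $\mu_k(B)$. Expand $f$ in the eigenvectors of $P(S)$. The components with $j\ne k$ carry a fraction at most $4M^2\mathcal V_S(r)/\mathcal V_S(f)$ of $\mathcal V_S(f)$. All eigenvalues $\mu_j(S)$ lie in $[0,2]$, so
$$|\mu_k(S)-R_S(f_k)|\le Ct^2(P_*+\vartheta^2).\tag{15}$$

*Step 3: some feature helps.* With $Q$-probability at least $1/2$, both (14) and (15) hold. By (1),
$$R_S(f)-R_B(f)=-t\langle A^f,\zeta\rangle(1+O(t)).$$
The criterion is a concave quadratic function of the eigenvalues and the numbers $R_S(1_{C_k})$, so it lies below its linearization. Thus
$$\begin{aligned}J(S)-J(B)&\le-t\langle A,\zeta\rangle+Ct^2(\vartheta+P_*+n^{-1/2})\\&\le-t\big[c_2\vartheta-C(t\vartheta+\vartheta^2+P_*+n^{-1/2})\big].\end{aligned}$$
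Choose $t$ and $c_1$ small, noting that $\vartheta\le c_1$. Then choose $c$ small and $p_0$ large. The bracket is now at least $c_2\vartheta/2$, so for a constant $c_3>0$,
$$J(S)\le J(B)-c_3\sqrt{\log p/n}.\tag{16}$$
By (13) and Cauchy–Schwarz, (16) has probability at least $p^{-1/4}/4$ under the original law. The features are independent. So at least one of them satisfies (16), except with probability $\exp(-p^{3/4}/4)\le1/p$.

*Step 4: small weights help less.* Apply Lemma 6 with $\delta=1/p$, so that $\varepsilon\le C\sqrt{\log p/n}\le C$. If $\|\eta\|_1\le c$ and $c$ is small, then $y\le2c$ and $y\varepsilon\le1/2$. Hence
$$\rho_+\le1+4y\varepsilon,\qquad \rho_-\ge1-y(P_*+2\varepsilon).$$
By (9), the vector $\mu(S(\eta))$ is within $8y\varepsilon$, in each coordinate, of its coordinatewise minimum with $\mu(B)$. At that minimum, $\psi$ is at most $\psi(\mu(B))$ by monotonicity. Since $\alpha\le M$ by (R2), $\psi$ is $C$-Lipschitz on $[0,2]^{K+1}$. Therefore
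$$J(S(\eta))\ge J(B)-Cc\sqrt{\log p/n}\qquad\text{whenever }\|\eta\|_1\le c.$$
Decreasing $c$ so that $Cc<c_3$, and comparing with (16), completes the proof. ∎

### Proof of Theorem 4

**Lemma 7.** There is $c_0>0$, depending only on the noise distribution, such that for every nonzero symmetric $W$ with zero diagonal, the variable $Y=\sum_{i\ne j}W_{ij}(\xi^1_{ij}-\bar\xi)$ satisfies $\Pr(Y>0)\ge c_0$.

*Proof.* Use the Hoeffding decomposition
$$|z-z'|-\bar\xi=g(z)+g(z')+g_2(z,z'),$$
with $g$ and $\sigma>0$ as in the proof of Theorem 2. We have $\sigma_2^2=Eg_2(Z,Z')^2>0$. Otherwise continuity would give $g_2(z,z)=0$, and so $g=-\bar\xi/2$, on the support of $Z$, contradicting $Eg(Z)=0$.

Let $w$ be the vector of row sums of $W$. Then $Y=Y_1+Y_2$, where $Y_1=2\sum_iw_ig(Z_i)$ and $Y_2=\sum_{i\ne j}W_{ij}g_2(Z_i,Z_j)$. By orthogonality,
$$EY^2=4\sigma^2\|w\|_2^2+2\sigma_2^2\|W\|_F^2 .$$
As $Y_1$ is a sum of independent bounded centered terms, $EY_1^4\le C\|w\|_2^4$.

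In the expansion of $EY_2^4$, a term vanishes unless each of its indices lies in at least two of its four pairs. The possible patterns are a four-cycle, a triangle with one doubled edge, two doubled edges, and a quadruple edge. For each pattern, the sum of the products of the $|W_{ij}|$ is at most $\|W\|_F^4$. Hence $EY^4\le C(EY^2)^2$.

Finally, $EY=0$, so Hölder's inequality gives
$$\frac{(EY^2)^{3/2}}{(EY^4)^{1/2}}\le E|Y|=2EY_+\le2\big(EY^2\,\Pr(Y>0)\big)^{1/2}.$$
This proves the lemma. ∎

For part 2, formula (3) holds for $F$. The off-diagonal entries of $A$ sum to $-\operatorname{tr}A>0$, so they are not all zero. By Lemma 7, the $p$ partial derivatives are independently negative, each with probability at least $c_0$. All of them are nonnegative with probability at most $e^{-c_0p}$.

For part 1, let $\Pi H=(\langle A^r,H\rangle)_{r\le d}$, and let $U\subseteq\mathbb R^d$ be the range of $\Pi$ on symmetric matrices. The vectors $Y_l=\Pi(-\xi^l)$ are i.i.d. in $U$. For nonzero $v\in U$, the matrix $\sum_rv_rA^r$ is nonzero, has zero diagonal, and has entries summing to zero. Lemma 7 therefore gives $\Pr(v^TY_l>0)\ge c_0$.

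We use the following bound of [Blumer et al., 1989]. For a class of sets of VC dimension at most $d$, and $p\ge\max(d,8/c_0)$ i.i.d. points, the probability that some set of measure at least $c_0$ contains none of the points is at most $2(2ep/d)^d2^{-c_0p/2}$. Apply it to the open halfspaces of $U$ through the origin. For suitable $c,C$ the bound is at most $e^{Cd-cp}$, and for smaller $p$ the theorem is trivial.

Outside this event, no nonzero $v\in U$ has $v^TY_l\le0$ for all $l$. So the cone generated by the $Y_l$ is all of $U$. In particular, $\Pi H=\Pi(-\sum_l\eta_l\xi^l)$ for some $\eta\ge0$, where $H$ is the given descent direction. The derivative of $F(S(t\eta))$ at $t=0$ then equals $F'(B;H)<0$, so zero is not a local minimizer. ∎

## References

[Bach and Jordan, 2003] Bach, F. R. and Jordan, M. I. Learning spectral clustering. *Advances in Neural Information Processing Systems 16*.

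[Blumer et al., 1989] Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M. K. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM* 36.

[Catoni, 2007] Catoni, O. *PAC-Bayesian Supervised Classification*. IMS Lecture Notes 56.

[El Karoui and Wu, 2016] El Karoui, N. and Wu, H.-T. Graph connection Laplacian methods can be made robust to noise. *Annals of Statistics* 44.

[Finner, 1992] Finner, H. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability* 20.

[Jordan et al., 2021] Jordan, M. I., Liu, K. and Ruan, F. On the self-penalization phenomenon in feature selection. arXiv:2110.05852.

[Kato, 1976] Kato, T. *Perturbation Theory for Linear Operators*, second edition. Springer.

[Meilă et al., 2005] Meilă, M., Shortreed, S. and Xu, L. Regularized spectral learning. *Proceedings of the Tenth International Workshop on Artificial Intelligence and Statistics*.

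[Ng et al., 2002] Ng, A. Y., Jordan, M. I. and Weiss, Y. On spectral clustering: analysis and an algorithm. *Advances in Neural Information Processing Systems 14*.

[Rahimi and Recht, 2007] Rahimi, A. and Recht, B. Random features for large-scale kernel machines. *Advances in Neural Information Processing Systems 20*.

[Ruan et al., 2021] Ruan, F., Liu, K. and Jordan, M. I. Taming nonconvexity in kernel feature selection: favorable properties of the Laplace kernel. arXiv:2106.09387.
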